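\documentclass[letterpaper,11pt]{article}
\usepackage[sc]{mathpazo}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Hitting Times of Two-Player Mining Games at Equilibrium:\\ A Martingale Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Markov models of blockchain mining are usually truncated at a maximum depth $d$. Jofr\'e, Pardo, Salas, Verdugo and Verschae call a strategy safe if the state $(d,d)$, with two parallel branches of length $d$, takes very long to appear. They study this criterion against an honest opponent. We ask what it says when both players are strategic. We work in their two-player game under immediate release, where each player chooses a pure capitulation policy to maximize its share of the validated blocks.

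Let $0<p\le q=1-p$ be the computing powers. For $p=q$ there is an equilibrium without forks. In contrast, for every $p<q$ and every $d$, equilibria exist and all of them visit $(d,d)$. When $0<q-p=O(d^{-1/2})$, the expected hitting time has order $d^{3/2}$, the smallest order that any pair of policies can have, and asymptotically at least half of the mined blocks are orphaned. For fixed $p<q$ and $d\to\infty$, we find the hitting time and the market shares with their exact leading constants. The hitting time is then asymptotic to the minimum over all pairs of policies that capitulate to the tip of the other branch.
\end{abstract}

\section{Introduction}

A miner whose branch falls behind must decide when to give it up. To study this decision with a finite Markov chain, one fixes a depth $d$ and assumes that a branch is abandoned as soon as the competing one has $d+1$ blocks. The protocol does not enforce this rule. Jofr\'e et al.~\cite{jofre} therefore proposed a test for it. The rule is most doubtful at the state $(d,d)$, where one mining race decides the fate of two branches of maximum length. A strategy is \emph{safe} if the expected time to hit that state exceeds the horizon of interest.

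The model of \cite{jofre} lets both players choose when to capitulate, but safety is evaluated there only when one of them plays the honest Frontier strategy. The same paper shows that a stubborn opponent can be very costly for the honest player, who thus has good reason to respond. This leads to our question: how safe are the \emph{equilibria} of the truncated game? One might expect that two rational players, each able to punish the other, would settle their forks long before depth $d$.

\subsection{Our Contribution}

We consider two players under immediate release, with computing powers $0<p\le q=1-p$. Each chooses a pure capitulation policy and maximizes its asymptotic ratio of validated blocks. The game is defined in Section~\ref{sec:pre}. In Section~\ref{sec:potential} we prove that it has an equilibrium, and we describe the play of all equilibria through a single potential function.

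When $p=q$, the threat of punishment does sustain an equilibrium without forks. Any difference in computing power destroys it: for every $p<q$ and every $d$, every equilibrium visits $(d,d)$ infinitely often (Theorem~\ref{thm:reach}). The reason is that the amount at stake in a mining race is a submartingale, even across capitulations, until the chain arrives at $(d,d)$.

The same observation gives the order of the hitting time for players of similar size. If $0<q-p=O(d^{-1/2})$, every equilibrium has hitting time $\Theta(d^{3/2})$ and validates at most a fraction $1/2+o(1)$ of the mined blocks (Theorem~\ref{thm:window}). No pair of policies has a hitting time of smaller order. These results are in Section~\ref{sec:hitting}.

Finally, in Section~\ref{sec:fixed} we fix $p<q$ and let $d\to\infty$. For an explicit constant $\Gamma=\Gamma(p)$, the hitting time and the share of the smaller player satisfy, in every equilibrium,
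\[
\T(d,d)\sim\frac{\sqrt{\pi d}}{\Gamma\,(4pq)^d}
\qquad\text{and}\qquad
G_1\sim\frac{2p^2\,\Gamma}{q(q-p)}\sqrt{\frac d\pi}\,(4pq)^d
\]
(Theorem~\ref{thm:fixed}). Two players who always capitulate to the tip of the other branch cannot reach $(d,d)$ asymptotically faster, even if they cooperate to do so.

\subsection{Related Literature}

The immediate-release game and its analysis by potentials are due to Kiayias et al.~\cite{kiayias}. They place the computing power at which Frontier stops being a best response to Frontier between $0.361$ and $0.455$, and they list the equilibria above this threshold among their open problems. The chain induced by two arbitrary capitulation policies, and the notion of safety, come from Jofr\'e et al.~\cite{jofre}. We are not aware of earlier results on the value of this truncated game or on the hitting times of its market-share equilibria.

Since Eyal and Sirer~\cite{eyal}, most work on strategic mining has kept the opponent honest. In that setting, and with block withholding, Sapirshtein et al.~\cite{ssz} compute nearly optimal policies by truncation. Lee~\cite{lee} bounds the truncation gap by $O(d(4pq)^d)$ and finds an optimal policy that tolerates only logarithmic deficits. Marmolejo-Coss\'io et al.~\cite{marmolejo} let several miners choose from a restricted family of strategies. With other payoffs, Biais et al.~\cite{biais} find equilibria with and without forks, and Moroz et al.~\cite{moroz} relate retaliation against double spending to a war of attrition. Without truncation, Mueller-Frank et al.~\cite{mpt} construct an equilibrium without forks when every miner is below $1/2$. They also observe that a miner above $1/2$ has share one in every equilibrium.

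Our potential solves a stopping game in the sense of Dynkin~\cite{dynkin}, and its construction uses the classical variation diminishing principle~\cite{karlin}. General existence results for games of perfect information~\cite{liggett} do not suffice here, since a capitulation policy must always restart from the same state. The rule that the smaller player follows in Section~\ref{sec:fixed} is the restart rule of Page's CUSUM procedure~\cite{page}, and $\Gamma$ is a constant from Lorden's work on sequential tests~\cite{lorden}.

\section{Preliminaries: The Mining Game}\label{sec:pre}

Fix an integer $d\ge1$. A \emph{state} is a pair $x=(a,b)\in\{0,\dots,d\}^2$, giving the lengths of the branches of players 1 and 2. A \emph{position} is either a state or a \emph{boundary position}, of the form $(d+1,b)$ or $(a,d+1)$ with $0\le a,b\le d$. Let $e_1=(1,0)$ and $e_2=(0,1)$.

At state $x$ a mining race is played. Player 1 wins it with probability $p\in(0,1/2]$, which leads to position $x+e_1$. Otherwise player 2 wins it, which leads to $x+e_2$. At the new position $(a,b)$, the loser of the race either continues, so that $(a,b)$ is the next state, or capitulates:
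\begin{enumerate}[label=(\alph*)]
\item If player 1 capitulates, $b-s_1$ blocks of player 2 are validated and the next state is $(0,s_1)$.
\item If player 2 capitulates, $a-s_2$ blocks of player 1 are validated and the next state is $(s_2,0)$.
\end{enumerate}

\begin{definition}
A capitulation policy $\sigma_i$ consists of a number $s_i\in\{0,\dots,d\}$ and a set of positions at which player $i$ capitulates after losing a race. Capitulation is forced when the other branch has length $d+1$, and it is allowed only when that branch is longer than $s_i$.
\end{definition}

These are the policies of \cite{jofre}, indexed by the position after the race. A pair of policies induces a Markov chain $(X_n)$. It is irreducible on the set $\M$ of states reachable from the \emph{landing states} $(0,s_1)$ and $(s_2,0)$, since a long enough winning streak of either player forces the other to capitulate. A \emph{round} is the sequence of races up to the next capitulation, and it is won by the player who does not capitulate. It has at most $2d+1$ races. We write
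\[
T=\min\{n: X_n=(d,d)\}\qquad\text{and}\qquad \T(d,d)=\E_{(0,0)}(T).
\]
The \emph{free walk} $(Z_n)$ is the lattice walk driven by the same races, with no capitulations. For a function $f$ of the position we set $Pf(x)=pf(x+e_1)+qf(x+e_2)$.

\subsection{Payoff Functions}

Let $A_n$ and $B_n$ be the numbers of blocks of players 1 and 2 validated in the first $n$ turns. By the ergodic theorem, the rates $\rho_1=\lim \E(A_n)/n$ and $\rho_2=\lim\E(B_n)/n$ exist and do not depend on the initial state. The fraction of mined blocks that are validated is $\dist=\rho_1+\rho_2\in(0,1]$. The payoff of player $i$ is its asymptotic ratio of validated blocks, which equals $G_i=\rho_i/\dist$ \cite[Proposition 2]{jofre}. An \emph{equilibrium} is a pair of policies such that no player $i$ can increase $G_i$ by switching to another policy.

\subsection{Discussion of the Model}

Our results concern two players and the payoffs $G_i$, whose sum is one. The choice of payoff matters. If the players instead maximize the rates $\rho_i$, then Frontier is an equilibrium \cite[Corollary 1]{jofre}. The condition that the other branch be longer than $s_i$ says that a capitulating player restarts on a block of that branch, and so accepts at least one block.

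\section{A Potential for the Game with Two Strategic Players}\label{sec:potential}

Player 1 has share at least $v$ exactly when $(1-v)\rho_1-v\rho_2\ge0$. We therefore credit $1-v$ for each validated block of player 1, and charge $v$ for each validated block of player 2. The potential will be denoted by $V$ before a race and by $F$ just after it, while $L$ and $U$ will be the values of the best capitulations of players 1 and 2. They are related by
\begin{equation}\label{eq:bellman}
\begin{gathered}
V(a,b)=PF(a,b),\qquad F(a,b)=\med\{L(b),V(a,b),U(a)\},\\
F(d+1,b)=U(d+1),\qquad F(a,d+1)=L(d+1),
\end{gathered}
\end{equation}
for all $0\le a,b\le d$, where $\med$ is the median. Given $L$ and $U$, this system determines $V$ and $F$ by backward induction on $a+b$. A state is \emph{live} if $L(b)\le V(a,b)\le U(a)$.

\begin{proposition}\label{prop:potential}
Let $p<1/2$. There are $v\in(0,p)$ and a solution of \eqref{eq:bellman} with $L(b)=-vb$, $U(0)=0$ and
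\[
U(a)=(1-v)a-\max_{0\le s<a}m(s)\quad\text{for }a\ge1,\qquad\text{where } m(s)=(1-v)s-V(s,0),
\]
such that the following holds:
\begin{enumerate}[label=(\roman*)]
\item $V$ and $F$ are nondecreasing in $a$ and nonincreasing in $b$. Moreover, $0\le U(a+1)-U(a)\le1-v$ and $U(a)\ge vqa/p$.
\item $V(0,0)=0$. For $1\le s\le d$ we have $V(0,s)<-vs$ and $V(s,0)\ge vqs/p$.
\item There is $s_0\ge1$ such that $m(0)<m(1)<\dots<m(s_0)=\max_s m(s)$.
\end{enumerate}
\end{proposition}

The proof is given in the Appendix. For $p<1/2$ we fix such a solution. Note that $L\le F\le U$ at every position. Note also that $F(Z_n)$ is a submartingale while the free walk is at states with $V\ge L$, and a supermartingale while it is at states with $V\le U$. Define
\[
M_n=V(X_n)+(1-v)A_n-vB_n .
\]
The \emph{value} of a decision is its credit or charge, plus $V$ at the next state. Thus $M_{n+1}-M_n$ is the value of the decision taken, minus $V(X_n)$. Continuing at $(a,b)$ has value $V(a,b)$. By (ii), a capitulation of player 1 has value at most $L(b)$, with equality exactly when $s_1=0$. A capitulation of player 2 has value $(1-v)a-m(s_2)\ge U(a)$.

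\begin{proposition}\label{prop:eq}
Let $p<1/2$. An equilibrium exists. In every equilibrium, $G_1=v$, $s_1=0$, and $s_2\ge1$ is a maximizer of $m$. Every state of $\M$ is live, and every decision taken at a position $y$ reached from $\M$ has value $F(y)$. In particular, $(M_n)$ is a martingale from every initial state in $\M$.
\end{proposition}

\begin{proof}
Let $\sigma_1^*$ capitulate, with $s_1=0$, when forced or when $V<L$. Let $\sigma_2^*$ capitulate, with $s_2=s_0$, when forced or when $V>U$. By (i) and (iii), we have $V(a,b)\le V(a,0)<U(a)$ for $1\le a\le s_0$. Hence $\sigma_2^*$ is a valid policy, and its capitulations have value $U(a)$.

Suppose that player 1 uses $\sigma_1^*$ against any policy. The inequality $V\ge L$ holds at both landing states. It is preserved by the decisions of player 1 and, by monotonicity, by steps in direction $e_1$. So it holds at every $x\in\M$. The decision of player 1 at $x+e_2$ has value at least $F(x+e_2)$. Any decision of player 2 at $x+e_1$ has value at least $F(x+e_1)$, because $F=\min\{V,U\}$ there, or $F=U$ at the boundary. Hence $(M_n)$ is a submartingale and $G_1\ge v$. If $G_1=v$, the stationary drift is zero, so all these decisions have value exactly $F$. Symmetrically, $\sigma_2^*$ guarantees $G_1\le v$, with the same conclusion in the case of equality. Thus $(\sigma_1^*,\sigma_2^*)$ is an equilibrium.

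Let $(\sigma_1,\sigma_2)$ be any equilibrium. Then $G_1=v$ for this pair and for both mixed pairs $(\sigma_1,\sigma_2^*)$ and $(\sigma_1^*,\sigma_2)$. In the first mixed pair player 1 sometimes capitulates, and this has value $F\ge L$. Hence $s_1=0$, and $(0,0)$ is recurrent for all three pairs.

Consider a path of $(\sigma_1,\sigma_2)$ from $(0,0)$ that has no capitulations and only live states. The starred policies never capitulate at live states, so the last state of the path is recurrent for both mixed pairs. Therefore both decisions that can follow it have value $F$. If such a decision is to continue, then $V=F$ at the next state, which is again live. Every state of $\M$ is reached from $(0,0)$ without capitulations, since player 2 cannot capitulate at $(1,0),\dots,(s_2,0)$. Induction now proves the claims about $\M$.

Finally, let $(a,0)$ be the first position on the axis where player 2 capitulates. Then $U(a)\le(1-v)a-m(s_2)=F(a,0)\le U(a)$. Equality forces $a>s_0$ and $m(s_2)=\max m$, and so $s_2\ge s_0\ge1$.
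\end{proof}

\begin{proposition}\label{prop:fair}
For $p=1/2$ there is an equilibrium $(\sigma_1^\circ,\sigma_2^\circ)$, with $s_1=s_2=0$, whose chain never leaves $(0,0)$. The policy $\sigma_1^\circ$ capitulates only when $a<b$. Against any policy, and from any state of the resulting set $\M$, it guarantees $\E(A_n-B_n)\ge-2(d+1)$ for all $n$.
\end{proposition}

\begin{proof}
Take $v=1/2$ and solve \eqref{eq:bellman} with $L(b)=-b/2$ and $U(a)=a/2$. The solution is monotone by backward induction, and it vanishes on the diagonal by symmetry. The function $(a-b)/2$ is invariant under $P$ and lies between $L$ and $U$. Backward induction thus gives $V,F\ge(a-b)/2$ for $a\ge b$, and the reverse inequalities for $a\le b$. Consequently $L$ and $U$ are again the values of the best capitulations, now both attained at $s=0$.

Let $\sigma_1^\circ$ capitulate when forced or when $V\le L$, and let $\sigma_2^\circ$ capitulate when forced or when $V\ge U$. As in the previous proof, $\sigma_1^\circ$ makes $(M_n)$ a submartingale and $\sigma_2^\circ$ makes it a supermartingale. So the pair is an equilibrium, and the last claim follows from $|V|\le(d+1)/2$. Every block is accepted at once, because $V(0,1)\le L(1)$ and $V(1,0)\ge U(1)$. Finally, $V(a,b)\ge0>L(b)$ when $a\ge b\ge1$.
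\end{proof}

Let $\Q$ be the law under which the races are fair. If player 1 wins $k$ of the first $n$ races, the density of $\Q$ with respect to $\P$ on those races is
\[
\Lambda_n=(2p)^{-k}(2q)^{-(n-k)}.
\]

\begin{lemma}\label{lem:crude}
For $p<1/2$ we have $v\ge(4pq)^{14d}/210$.
\end{lemma}

\begin{proof}
Consider the pair $(\sigma_1^\circ,\sigma_2^*)$, started anywhere in $\M$, and let $n=14d$. Player 1 abandons at most $B_n$ blocks, so it mines at most $A_n+B_n+d$ blocks. Hence $\E_\Q(A_n+B_n)\ge6d$. Proposition~\ref{prop:fair} gives $\E_\Q(A_n-B_n)\ge-4d$, and so $\E_\Q(A_n)\ge d$. We have $A_n\le15d$ and $\E(\Lambda_n^2)=(4pq)^{-n}$. By the Cauchy--Schwarz inequality, $d^2\le15d\,(4pq)^{-n}\,\E(A_n)$. Therefore $v\ge G_1\ge\rho_1\ge(4pq)^{n}/210$.
\end{proof}

\section{Hitting Time Study for the Equilibria}\label{sec:hitting}

\subsection{The Stake of a Mining Race}

From now on $p<1/2$. The \emph{stake} at a state $x$ is
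\[
D(x)=F(x+e_1)-F(x+e_2)\in[0,d+1],
\]
and we set $D=0$ at boundary positions. We have $F(x+e_1)=V(x)+qD(x)$ and $F(x+e_2)=V(x)-pD(x)$. Let $\delta_1=v/p$ and $\delta_2=(1-v)/q$. Since $v<p$, we have $\delta_1<1<\delta_2\le2$.

\begin{lemma}\label{lem:stake}
Let $x=(a,b)$ be a state.
\begin{enumerate}[label=(\alph*)]
\item If $x\ne(d,d)$ is live, then $D(x)\le PD(x)$.
\item If $V(x)\le L(b)$, then $D(x)\le\delta_1$. If $V(x)\ge U(a)$, then $D(x)\le\delta_2$, strictly when $V(x)>U(a)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We only use \eqref{eq:bellman} and Proposition~\ref{prop:potential}(i). Let $x$ be live. If $a<d$, then $V(x+e_1)\ge V(x)\ge L(b)$, so $F(x+e_1)\le V(x+e_1)$. Likewise, $F(x+e_2)\ge V(x+e_2)$ if $b<d$. For $a,b<d$ we get
\[
D(x)\le V(x+e_1)-V(x+e_2)=pD(x+e_1)+qD(x+e_2).
\]
For $a=d>b$ we get $D(x)\le U(d+1)-V(x+e_2)=qD(x+e_2)$, and the case $b=d>a$ is symmetric. Part (b) follows from $pD(x)\le V(x)-L(b+1)$ and $qD(x)\le U(a+1)-V(x)$.
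\end{proof}

\begin{theorem}\label{thm:reach}
Let $p<1/2$ and $d\ge1$. In every equilibrium, $D(0,0)=\delta_1$, $D(s_2,0)=\delta_2$, and $D(X_{n\wedge T})$ is a submartingale from every initial state in $\M$. The state $(d,d)$ belongs to $\M$, and so it is almost surely visited infinitely often.
\end{theorem}

\begin{proof}
From $V(0,0)=0$ and $F(0,1)=-v$ we get $D(0,0)=\delta_1$. Since $s_2$ maximizes $m$, we have
\begin{equation}\label{eq:landing}
F(s_2+1,0)=U(s_2+1)=V(s_2,0)+1-v,
\end{equation}
and so $D(s_2,0)=\delta_2$. By Proposition~\ref{prop:eq}, player 1 capitulates only at the boundary or where $V\le L$, and player 2 only at the boundary or where $V\ge U$. By Lemma~\ref{lem:stake}(b), moving from such a position to the corresponding landing state does not decrease $D$. Lemma~\ref{lem:stake}(a) now gives the submartingale property.

Suppose that $(d,d)\notin\M$. Then $D$ is subharmonic at every state of a finite irreducible chain, so it is constant on $\M$. This contradicts $\delta_1<\delta_2$.
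\end{proof}

\subsection{Players of Similar Size}

To bound the hitting time, we show that long rounds need large stakes, and that a bounded submartingale cannot become large too often. We use two classical results. By Doob's inequality, a submartingale with values in $[0,d+1]$ upcrosses an interval of length $\varepsilon$ in $[0,\infty)$ at most $(d+1)/\varepsilon$ times in expectation. By Davis' inequality~\cite{davis}, a martingale with $Y_0=0$ satisfies $\E|Y_n|\le C\,\E\big((\sum_{k\le n}(Y_k-Y_{k-1})^2)^{1/2}\big)$ for an absolute constant $C$.

\begin{theorem}\label{thm:window}
For every $\lambda>0$ there are $c,C>0$ such that the following holds. If $1/3\le p<1/2$ and $q-p\le\lambda/\sqrt d$, then every equilibrium satisfies
\[
c\,d^{3/2}\le\T(d,d)\le C\,d^{3/2}\qquad\text{and}\qquad \dist\le\tfrac12+C\,d^{-1/8}.
\]
The lower bound on $\T(d,d)$ holds for every pair of policies.
\end{theorem}

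\begin{proof}
The constants below depend only on $\lambda$. Start the chain at $(0,0)$ or at a landing state, and let $t=\E(T+1)$. We may assume that $t<\infty$, which holds at equilibrium by Theorem~\ref{thm:reach}. The race at $(d,d)$ ends a round, so the first $T+1$ races form $K$ complete rounds, of lengths $\tau_1,\dots,\tau_K$.

For the lower bound, note that every round starts on an axis. It can therefore visit $(d,d)$ only after a prescribed number of races, which is at least $d$. A round of length $\tau$ survives its first $\lfloor d/2\rfloor$ races with probability at most $2\E(\tau)/d$. The remaining races must then contain a prescribed number of wins of player 1, which has probability at most $C/\sqrt d$. Summing over the rounds gives $1\le Cd^{-3/2}t$, for any pair of policies.

Now fix an equilibrium. We may assume that $d\ge16$, since otherwise $t\le C$ by irreducibility and $p\ge1/3$. By Lemma~\ref{lem:crude}, we have $v\ge c$. Write $A=A_{T+1}$ and $B=B_{T+1}$.

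\smallskip\noindent\emph{Step 1: there are few rounds.} We claim that, for every integer $N\ge1$,
\begin{equation}\label{eq:rounds}
\E(K)\le C\,(t/N+Nd).
\end{equation}
A round starts at $x_0=(a_0,0)$ with $a_0\in\{0,s_2\}$. Call it \emph{contested} if it ends at a position $(a,b)$ with $a,b\ge1$. Since $s_2\ge1$, each round is contested with conditional probability at least $pq$.

Let $\varepsilon=v/(3N)$. Suppose that a contested round has at most $N$ races, and that all its stakes, including the one at its landing state, are within $\varepsilon$ of $D(x_0)$. Let $\delta$ be either the initial stake or the landing stake. Adding up the increments of $F$ along the round gives
\begin{equation}\label{eq:linear}
\big|F(a,b)-V(x_0)-\delta\,(q(a-a_0)-pb)\big|\le2\varepsilon N<v.
\end{equation}
We evaluate the expression inside the absolute value in three cases.
\begin{itemize}
\item If player 2 wins the round, take $\delta=\delta_1$. Since $F(a,b)=-vb$ and $V(x_0)\ge vqa_0/p$, the expression is at most $-vqa/p\le-v$.
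\item If player 1 wins and $a_0=0$, take $\delta=\delta_1$. Since $F(a,b)=U(a)\ge vqa/p$, the expression is at least $vb\ge v$.
\item If player 1 wins and $a_0=s_2$, take $\delta=\delta_2$. Since $F(a,b)-V(x_0)=(1-v)(a-a_0)$, the expression equals $\delta_2pb\ge v$.
\end{itemize}
Each case contradicts \eqref{eq:linear}. Hence every contested round before the $K$-th either has more than $N$ races, or contains an upcrossing of some $[\delta_i,\delta_i+\varepsilon]$ or a downcrossing of some $[\delta_i-\varepsilon,\delta_i]$ by $D(X_{n\wedge T})$. Downcrossings exceed upcrossings by at most one. Thus $pq\,\E(K)\le t/N+4(d+1)/\varepsilon+3$, which proves \eqref{eq:rounds}.

\smallskip\noindent\emph{Step 2: many blocks of player 2 are validated.} Suppose that player 1 capitulates at $(a,b)$ with $a\ge2b$, so that $F(a,b)=-vb\le-v$. Run the free walk from $(0,0)$ until $F\le-v$ or its first coordinate is $a+1$. Until then $V\ge L$, so $F(Z_n)$ is a submartingale. By monotonicity, the walk has stopped by the time its second coordinate reaches $b$. So it reaches $a+1$ only if player 1 wins more than $a$ of the first $a+b$ races. By Hoeffding's inequality~\cite{hoeffding}, it does so with probability $\eta\le e^{-a/18}$. We get $0\le\eta(a+1)-(1-\eta)v$, and therefore $a\le C$.

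It follows that $a\le Cb$ at every capitulation of player 1. Counting the blocks mined by this player gives $pt\le\E(A)+C\,\E(B)+d$. At both landing states $0\le V\le(1-v)d$, so the martingale $(M_n)$ gives $\E(A)\le\E(B)+d$. Hence
\begin{equation}\label{eq:B}
t\le C\,(\E(B)+d).
\end{equation}

\smallskip\noindent\emph{Step 3: the upper bound.} Let $\Delta_k$ be the increment of $(M_n)$ over round $k$, and let $D_k^*$ be the largest stake among the races of that round. If player 2 wins it at $(a,b)$, then $\Delta_k\le-vb$. Thus $vB\le\sum_{k\le K}|\Delta_k|$. Every round starts with stake at most $2$, so Doob's inequality gives
\[
\E\big(\#\{k\le K: D_k^*>y\}\big)\le\frac{d+1}{y-2}\le\frac{2(d+1)}{y}\qquad\text{for }y\ge4 .
\]
Integrating against $2y\,dy$, we obtain $\E\sum_{k\le K}(D_k^*\wedge\sqrt d)^2\le16\,\E(K)+4(d+1)\sqrt d$.

Stop each round just before its first race with stake above $\sqrt d$, if there is one. This changes $\Delta_k$ only when $D_k^*>\sqrt d$, and then by at most $d+1$, which bounds the range of $F$. The squared increments of the stopped round sum to at most $\tau_k(D_k^*\wedge\sqrt d)^2$. We apply Davis' inequality to each round, conditionally on the past, and then the Cauchy--Schwarz inequality:
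\[
v\,\E(B)\le C\,\E\sum_{k\le K}\sqrt{\tau_k}\,(D_k^*\wedge\sqrt d)+Cd^{3/2}
\le C\sqrt{t\,(\E(K)+d^{3/2})}+Cd^{3/2}.
\]
Together with \eqref{eq:B}, this yields $t\le C(\E(K)+d^{3/2})$. Taking $N$ in \eqref{eq:rounds} to be a large constant, we conclude that $t\le Cd^{3/2}$.

\smallskip\noindent\emph{Step 4: orphaned blocks.} A round in which the players win $i$ and $j$ races validates at most $\max\{i,j\}=(\tau+|i-j|)/2$ blocks, where $\tau=i+j$. By Wald's second identity, $\E|i-j|\le(q-p)\E(\tau)+\sqrt{\E(\tau)}$. Summing over the rounds gives
\[
2\,\E(A+B)\le t+(q-p)t+\sqrt{t\,\E(K)}.
\]
Since $t\ge cd^{3/2}$, inequality \eqref{eq:rounds} with $N=\lceil d^{1/4}\rceil$ gives $\E(K)\le Cd^{-1/4}t$. Hence $\E(A+B)\le(1/2+Cd^{-1/8})t$, from either landing state. The whole trajectory is a concatenation of such periods, and the bound on $\dist$ follows.
\end{proof}

\section{Market Share and Safety under a Fixed Majority}\label{sec:fixed}

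We now fix $p<1/2$ and let $d\to\infty$. Player 1 then earns blocks only by keeping pace with player 2 for about $2d$ races. On this rare event the races look fair, so player 1 is in effect testing $\Q$ against $\P$. Let $\tau_-=\min\{n\ge1:\Lambda_n\le1\}$ and
\[
\Gamma=\frac{\Q(\tau_-=\infty)}{\E(\tau_-)}
=\exp\Big(-\sum_{n\ge1}\frac1n\sum_{k=0}^n\binom nk\min\{2^{-n},p^kq^{n-k}\}\Big)>0 .
\]
The second expression follows from the ladder identities $\Q(\tau_-=\infty)=\exp(-\sum_n\Q(\Lambda_n\le1)/n)$ and $\E(\tau_-)=\exp(\sum_n\P(\Lambda_n>1)/n)$; see \cite[Section XII.7]{feller}. The next lemma is a form of the classical optimality of one-sided likelihood ratio tests (compare \cite{lorden}). We include a proof in the Appendix.

\begin{lemma}\label{lem:test}
There is a sequence $\varepsilon_n\to0$ such that $\Q(\tau>n)\le\Gamma\,\E(\tau)+\varepsilon_n$ for every $n$ and every stopping time $\tau$ of the races.
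\end{lemma}

\begin{theorem}\label{thm:fixed}
Fix $p\in(0,1/2)$. As $d\to\infty$, the following holds uniformly over all equilibria.
\begin{enumerate}[label=(\roman*)]
\item $\T(d,d)\sim\Gamma^{-1}\sqrt{\pi d}\,(4pq)^{-d}$. The minimum of $\T(d,d)$ over all pairs of policies with $s_1=s_2=0$ has the same asymptotics.
\item $\displaystyle G_1\sim\frac{2p^2\,\Gamma}{q(q-p)}\sqrt{\frac d\pi}\,(4pq)^d$.
\item $s_2\sim(1-p/q)\,d$. For fixed $(a,b)$ and large $d$, if player 1 has to decide at $(a,b)$ during play, it capitulates when $(2p)^a(2q)^b>1$ and continues when $(2p)^a(2q)^b<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $h=\binom{2d}{d}(pq)^d\sim(4pq)^d/\sqrt{\pi d}$ and $\overline U=U(d+1)$.

\smallskip\noindent\emph{Step 1: the free walk near the corner.} Start the free walk at a fixed state $x=(a,b)$, and let $y=(2p)^{-a}(2q)^{-b}$. Let $E_j$ be the event that the walk visits $(d,d-j)$. The binomial formula gives $\P_x(E_j)\sim y(2q)^{-j}h$ for each fixed $j$. It also gives $\P_{(0,0)}(E_j)\le(2q)^{-j}h$ for all $j$. The walk from the origin visits $x$ with a fixed positive probability, so $\P_x(E_j)\le C_x(2q)^{-j}h$.

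For a stopping time $\tau\ge1$, let $w_j(\tau)$ be the probability of visiting $(d,d-j)$ strictly before time $\tau$. Given $E_j$, the races before the visit are in uniformly random order, and the proportion won by player 1 tends to $1/2$. So the conditional law of the first $n$ races tends to $\Q$, for each fixed $n$. By Lemma~\ref{lem:test}, for fixed $j$ and uniformly in $\tau$,
\begin{equation}\label{eq:w}
w_j(\tau)\le(1+o(1))\,y\,(2q)^{-j}\,\Gamma h\,\E(\tau).
\end{equation}
Hoeffding's inequality for sampling without replacement~\cite{hoeffding} gives $\P_x(\Lambda_n\le1\mid E_j)\le e^{-cn}$, for large $d$ and all $n$ up to the visit. Hence $w_j(\tau_-)/\P_x(E_j)\to\Q(\tau_-=\infty)$. That is, \eqref{eq:w} is an asymptotic equality for $\tau=\tau_-$.

When $s_1=s_2=0$, the rounds are independent copies of a round of some length $\tau$, and Wald's identity gives $\T(d,d)+1=\E(\tau)/w_0(\tau)$. By \eqref{eq:w}, this is at least $(1-o(1))/(\Gamma h)$. The bound is attained asymptotically if player 2 capitulates only when forced, and player 1 when forced or at time $\tau_-$. This proves the second claim in (i).

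\smallskip\noindent\emph{Step 2: the landing state of player 2.} Let $H(x)$ be the probability that the first boundary position of the free walk from $x$ has $a=d+1$. Backward induction gives $V,F\le\overline UH$. In particular $vq=pF(1,0)\le\overline UH(0,0)=O(dh)$, so $v$ is exponentially small. For fixed $\kappa$, Chernoff bounds give
\begin{equation}\label{eq:chernoff}
\begin{aligned}
H(d-i,d-j)&\le Ce^{-ci}&&\text{if }\kappa>p/q\text{ and }i\ge\kappa j,\\
1-H(d-i,d-j)&\le Ce^{-cj}&&\text{if }\kappa<p/q\text{ and }i\le\kappa j.
\end{aligned}
\end{equation}
Let $\alpha=1-p/q$ and fix $\varepsilon\in(0,\alpha)$. For $s=\lfloor(\alpha-\varepsilon)d\rfloor$ we get $V(s,0)=o(1)$, and so $s_2\ge m(s_2)\ge m(s)=s-o(1)$.

Conversely, run the free walk from $(s_2,0)$ until it reaches the boundary or a state with $V>U$. Such a state has $a>s_2$, by monotonicity and because $(s_2,0)$ is live. Let $\eta\le1-H(s_2,0)$ be the probability of stopping with $b=d+1$. In every other case $F=U(a)\ge V(s_2,0)+1-v$ at the stopping position, by \eqref{eq:landing}. The supermartingale property gives
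\begin{equation}\label{eq:eta}
V(s_2,0)\ge(1-\eta)\big(V(s_2,0)+1-v\big)-\eta v(d+1),\qquad\text{hence}\qquad\eta\ge\frac{1-v}{d+1}.
\end{equation}
By \eqref{eq:chernoff}, $s_2\le(\alpha+\varepsilon)d$ for large $d$. We conclude that $s_2\sim m(s_2)\sim\alpha d$, and therefore
\begin{equation}\label{eq:U}
\overline U\sim pd/q\qquad\text{and}\qquad V(s_2,0)=o(d).
\end{equation}

\smallskip\noindent\emph{Step 3: unforced capitulations of player 2 are negligible.} They can occur only in the set $\mathcal B$ of states with $a\ge1$ and $V\ge U$. We claim that the free walk from a fixed state visits $\mathcal B$ with probability $o(h)$. As in Step 1, it suffices to start at the origin.

Since $(2p)^p(2q)^q>1$, we can fix $\kappa\in(p/q,1)$ with $(2p)^\kappa2q>1$. A state $z=(d-i,d-j)$ of $\mathcal B$ satisfies
\[
\overline UH(z)\ge U(d-i)\ge\max\{\overline U-i-1,\,1/2\}.
\]
As $H(z)\le1-q^{j+1}$ and $\overline U\to\infty$, we have $\max\{i,j\}\to\infty$ uniformly on $\mathcal B$. Suppose that $i\ge\kappa j$. Then \eqref{eq:chernoff} and the bound $1/2$ give $i=O(\log d)$. The other bound then gives $H(z)=1-o(1)$, so $i$ and $j$ are bounded by \eqref{eq:chernoff}, a contradiction. Thus, for large $d$, every state of $\mathcal B$ has $i<\kappa j$, and $j\to\infty$ uniformly.

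Put $n=2d-i-j$. We have $\binom nk\le2^n/\sqrt{n+1}$ and $2d+1\le(n+1)(i+j+1)$. So the probability of visiting $z$ is at most
\[
\frac{(4pq)^d}{\sqrt{n+1}}\,(2p)^{-i}(2q)^{-j}\le Ch\sqrt{2j+1}\,\big((2p)^\kappa2q\big)^{-j}.
\]
Summing over $i\le j$, and over the tail in $j$, proves the claim.

\smallskip\noindent\emph{Step 4: the market share.} Let
\[
\theta=\overline U\,\Gamma h\,p\sum_{j\ge0}(2q)^{-j}=\overline U\,\Gamma h\,\frac{2pq}{q-p}.
\]
Fix $x=(a,b)$ and $y$ as in Step 1. Stop the free walk from $x$ at time $\tau_-$, or earlier if it reaches $\mathcal B$ or the boundary. Until then $F(Z_n)$ is a supermartingale. We have $F-L\ge0$ everywhere, and $F-L\ge\overline U$ when the first coordinate is $d+1$. Moreover, $L$ decreases by $vq$ per race in expectation. By Step 3,
\begin{equation}\label{eq:low}
V(x)-L(b)\ge\overline U\Big(p\sum_jw_j(\tau_-)-o(h)\Big)-vq\,\E(\tau_-)=\big((y+o(1))\theta-vq\big)\E(\tau_-).
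\end{equation}
Here and below, the bound $\P_x(E_j)\le C_x(2q)^{-j}h$ lets us sum \eqref{eq:w} over $j$.

Suppose also that $x\in\M$, and let $\tau$ be the remaining length of the equilibrium round. Then $V(x)=\E_x(F(Z_\tau))$. At $Z_\tau$, the difference $F-L$ is zero if player 2 wins the round, and at most $\overline U+o(1)$ otherwise. Therefore
\begin{equation}\label{eq:up}
V(x)-L(b)\le(\overline U+o(1))\Big(p\sum_jw_j(\tau)+o(h)\Big)-vq\,\E(\tau)\le\big((y+o(1))\theta-vq\big)\E(\tau).
\end{equation}
At $x=(0,0)$ the left-hand sides vanish and $y=1$. So $vq\sim\theta$, which together with \eqref{eq:U} proves (ii).

If $y>1$, then \eqref{eq:low} gives $V(x)>L(b)$ for large $d$, so player 1 does not capitulate at $x$. If $y<1$ and player 1 continued at $x$, then $x$ would be a live state of $\M$, contradicting \eqref{eq:up}. This completes (iii).

\smallskip\noindent\emph{Step 5: the hitting time.} Let $\tau$ be the length of an equilibrium round from the origin. The first inequality in \eqref{eq:up}, together with $vq\sim\theta$, gives
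\[
\sum_jw_j(\tau)\ge(1-o(1))\,\Gamma h\,\E(\tau)\sum_j(2q)^{-j}.
\]
Each term is bounded as in \eqref{eq:w}, so each of these bounds is attained asymptotically. In particular, $w_0(\tau)\sim\Gamma h\,\E(\tau)$.

Player 1 wins this round with probability $O(h)$, and the chain then moves to $(s_2,0)$. Apply the computation \eqref{eq:eta} to an equilibrium round from $(s_2,0)$. It shows that player 2 wins such a round with probability at least $(1-v)/(d+1)$. So the chain returns to the origin in expected time $O(d^2)$.

The probability of visiting $(d,d)$ during this return is $o(1)$. Indeed, the martingale $(M_n)$, started at $(s_2,0)$, has initial value $o(d)$ by \eqref{eq:U}. Up to the return it stays above $-v(d+1)=o(1)$, and at a visit to $(d,d)$ it is at least $V(d,d)=p\overline U-o(1)$.

Hence an excursion from the origin has expected length $\E(\tau)+O(d^2h)\sim\E(\tau)$, and it visits $(d,d)$ with probability $w_0(\tau)+o(h)\sim\Gamma h\,\E(\tau)$. By Wald's identity, the first excursion that does so ends at expected time $(1+o(1))/(\Gamma h)$. This exceeds $\T(d,d)$ by $O(d^2)$, which proves (i).
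\end{proof}

For comparison, suppose that player 2 plays Frontier and $s_1=0$, as in \cite{jofre}. A round then stays in $\{a\le b\}$, so by the Catalan count it visits $(d,d)$ with probability at most $h/(d+1)$. Thus $\T(d,d)+1\ge(d+1)/h$, whatever player 1 does. For fixed $p<1/2$, the hitting time at equilibrium is smaller by a factor of order at least $d$.

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:potential}]
We call the set of positions with $a+b=n$ \emph{level} $n$, and we order it from left to right by increasing $a$.

\smallskip\noindent\emph{Step 1: a fixed point.} Take $v\in[0,p]$ and $0=u_0\le u_1\le\dots\le u_d\le d+1$. Set $\hat u_s=\max\{u_s,vqs/p\}$, $L(b)=-vb$, $U(0)=0$ and
\[
U(a)=\min_{0\le s<a}\{(1-v)(a-s)+\hat u_s\}\qquad\text{for }1\le a\le d+1.
\]
We have $U(a+1)=1-v+\min\{U(a),\hat u_a\}$ and $U(a)\le1-v+\hat u_a$. So the increments of $U$ lie in $[0,1-v]$. Since $1-v\ge vq/p$, we also have $U(a)\ge vqa/p$, strictly if $v<p$ and $a\ge1$. Solve \eqref{eq:bellman} with these functions. Both $P$ and the median preserve monotonicity, so (i) holds by backward induction.

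The map that sends $v$ to $\med\{0,v+V(0,0),p\}$, and $u_s$ to $\max\{V(s,0),0\}$ for $s\ge1$, is a continuous map of a compact convex set to itself. By Brouwer's theorem it has a fixed point. If $v=0$, then $F\ge0$ and $F(a,0)>0$ for $a\ge1$, so $V(0,0)>0$. Step 2 shows that $V(0,0)<0$ if $v=p$. The fixed point therefore has $0<v<p$ and $V(0,0)=0$.

\smallskip\noindent\emph{Step 2: the case $v=p$.} Here $U(a)=qa$. The function $f=F-(qa-pb)$ satisfies $f=\med\{-qa,Pf,pb\}$ at states, with $f(d+1,b)=pb$ and $f(a,d+1)=-qa$. Let $r=q/p>1$. We prove by backward induction on the level that
\begin{enumerate}[label=(\Alph*)]
\item $f(a,b)\le0$ for $a\le b$, strictly if $a\ge1$;
\item $f(a,b)\le-r^{a-b-2}f(b,a)$ for $a\ge b$.
\end{enumerate}
Claim (A) is clear at the boundary. At states it suffices to prove it for $Pf$, since $f\le\max\{-qa,Pf\}$. For $a<b$ this follows from (A) on the next level. For $a=b$ we also use (B) there, which gives $Pf(a,a)\le(q-p/r)f(a,a+1)$, where $q-p/r>0$.

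Claim (B) for $a=b$ follows from (A), so let $a>b$. If $f(b,a)=-qb$, which includes the boundary case, the right-hand side of (B) is at least $pb\ge f(a,b)$. Otherwise $f(b,a)\le Pf(b,a)$, and induction gives
\begin{align*}
Pf(a,b)&\le-p\,r^{a-b-1}f(b,a+1)-q\,r^{a-b-3}f(b+1,a)\\
&=-r^{a-b-2}Pf(b,a)\le-r^{a-b-2}f(b,a).
\end{align*}
The last term is nonnegative by (A), so it also bounds $f(a,b)$. This proves (B).

Now $f(1,1)<0$ and $f(2,0)\le0$, so $f(1,0)<0$. Since $f(0,1)\le0$, we get $V(0,0)=Pf(0,0)<0$.

\smallskip\noindent\emph{Step 3: proof of (ii).} At the fixed point, let $\ell(a,b)=vqa/p-vb$ and redefine $f=F-\ell$. Then $Pf=V-\ell$. We have $L\le\ell\le U$, with strict inequalities when $a\ge1$. So $f$ and $Pf$ have the same sign at states with $a\ge1$. Also, $f(d+1,b)>0$, and $f(a,d+1)<0$ for $a\ge1$.

Among the positions of a level that have $a\ge1$, the following single crossing property holds: if $f(x)\ge0$, then $f(x')>0$ at the right neighbor $x'$ of $x$. This is clear if $x$ or $x'$ is a boundary position. Otherwise $Pf(x)\ge0$. The property on the next level then forces $f(x+e_1)\ge0$, and so $f(x'+e_1)>0$. As $x'+e_2=x+e_1$, we get $Pf(x')>0$, which completes the backward induction.

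Suppose that $Pf(0,s)\ge0$ for some $s\ge1$, and take the largest such $s$. Then $f(0,s+1)=0$, so $f(1,s)\ge0$. By single crossing, $f\ge0$ on level $s+1$, and $f(s+1,0)>0$. Both properties pass to the levels $s,\dots,1$. This gives $V(0,0)>0$, a contradiction. Hence $V(0,s)<-vs$ for all $s\ge1$. In particular $f(0,1)=0$, and then $V(0,0)=0$ gives $f(1,0)=0$.

Suppose next that $Pf(s,0)<0$ for some $s\ge1$. By single crossing, $f<0$ at all positions of level $s$ with $a\ge1$. This passes to the lower levels and contradicts $f(1,0)=0$. We have proved (ii). It follows that $\hat u_s=V(s,0)$, so $U$ has the stated form.

\smallskip\noindent\emph{Step 4: proof of (iii).} Let $s_0$ be the least $s$ such that $s=d$ or $m(s+1)\le m(s)$. From $f(1,0)=0$ we get $m(1)=1-v/p>0=m(0)$, so $s_0\ge1$. The state $(s_0,0)$ is live, and $F(s_0+1,0)=U(s_0+1)=V(s_0,0)+1-v$. Thus $D(s_0,0)=\delta_2$.

We may use Lemma~\ref{lem:stake}, whose proof needs only (i). It shows that every live state other than $(d,d)$ with $D\ge\delta_2$ has a successor that is a live state with $D\ge\delta_2$. So there is a lattice path $\gamma$ of such states from $(s_0,0)$ to $(d,d)$. Let $\mathcal R$ be the set of states on levels $n\ge s_0$ that lie on $\gamma$ or to its right. For $(a,b)\in\mathcal R$, the path $\gamma$ contains a state $(a',b)$ with $a'\le a$. By monotonicity $V\ge L$ on $\mathcal R$, and so $F=\min\{V,U\}$ there.

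Suppose that $m(s^*)=\max m>m(s_0)$, so that $s^*>s_0$. Let $\ell'(a,b)=\delta_2(qa-pb)-m(s^*)$, and now put $f=F-\ell'$. Then $Pf=V-\ell'$, and $U(a)\ge\ell'(a,0)>\ell'(a,b)$ for $b\ge1$. We construct two more paths.

The path $\beta$ starts at $(s_0,0)$, where $Pf=m(s^*)-m(s_0)>0$. A state $x\in\mathcal R$ with $Pf(x)>0$ has a successor with $f>0$. If $x\in\gamma$ we choose the successor $x+e_1$, which is possible because $f(x+e_1)-f(x+e_2)=D(x)-\delta_2\ge0$. The new position either has $a=d+1$, or lies in $\mathcal R$ and has $Pf\ge f>0$. So $\beta$ continues in $\mathcal R$ until $a=d+1$.

The path $\beta'$ starts at $(s^*,0)$, where $Pf=0$, and hence strictly to the right of $\beta$. Maximality of $m(s^*)$ gives $f(s^*+1,0)\ge0$, so $f(s^*,1)\le0$, and $\beta'$ moves to $(s^*,1)$. At a state of $\mathcal R$ with $b\ge1$ and $f\le0$ we have $F<U$, and so $Pf=f\le0$. From such a state, $\beta'$ moves to a successor with $f\le0$.

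The two paths cannot meet, because $f$ has different signs on them. So $\beta'$ stays to the right of $\beta$, and it remains in $\mathcal R$ until it reaches a position $(d+1,b)$ with $b\ge1$. There $f=U(d+1)-\ell'(d+1,b)>0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
The random walk $\log\Lambda_n$ has negative drift under $\P$ and positive drift under $\Q$. For $y\ge1$, let $\tau_y=\min\{n\ge1:y\Lambda_n\le1\}$ and
\[
\phi(y)=y\,\Q(\tau_y=\infty)-\Gamma\,\E(\tau_y).
\]
Then $\phi(1)=0$, and we set $\phi(y)=0$ for $y<1$. Conditioning on the first race gives $\E(\phi(y\Lambda_1))=\phi(y)+\Gamma$ for $y\ge1$.

Let $0=t_0<t_1<\cdots$ be the weak descending ladder epochs of the walk, so that $t_1=\tau_-$. For $y>1$, the time $\tau_y$ is one of these epochs, and so $\E(\tau_y)=\E(\tau_-)\sum_k\P(y\Lambda_{t_k}>1)$. Decomposing at the last ladder epoch under $\Q$ gives
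\[
\Q(\tau_y=\infty)=\Q(\tau_-=\infty)\sum_k\E\big(\Lambda_{t_k}1_{\{y\Lambda_{t_k}>1\}}\big).
\]
Therefore $\phi(y)=\Q(\tau_-=\infty)\sum_k\E\big((y\Lambda_{t_k}-1)^+\big)$, which is nonnegative and nondecreasing. It follows that $\E(\phi(y\Lambda_1))\le\phi(y)+\Gamma$ for all $y>0$. So $\phi(\Lambda_n)-\Gamma n$ is a supermartingale, and
\[
\Gamma\,\E(\tau)\ge\E\big(\phi(\Lambda_{\tau\wedge n})\big)\ge\E_\Q\Big(\frac{\phi(\Lambda_n)}{\Lambda_n}1_{\{\tau>n\}}\Big)\ge\Q(\tau>n)-\E_\Q\Big(1-\frac{\phi(\Lambda_n)}{\Lambda_n}\Big).
\]
We have $0\le\phi(y)/y\le1$. This ratio tends to one as $y\to\infty$, because $\Q(\tau_y=\infty)\to1$ and $\E(\tau_y)=O(\log y)$. Since $\Lambda_n\to\infty$ almost surely under $\Q$, the last expectation tends to zero.
\end{proof}

\end{document}
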